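# One Good, Two Goods, Three Goods: Differentially Private Recommendation of Equilibria on a Network

Claude

*Autonomous unpublished manuscript*

We study whether a recommendation system can steer forward-looking agents on a social network to an equilibrium, when each single recommendation must be $\epsilon$-differentially private in the initial adoptions of the others. Payoffs are linear in the shares of friends using each good, costs are public and may differ across agents, and everyone has at least $d$ friends. The system fails if, once all comply, some agent could gain $\alpha$ by switching. For small $\alpha$ we find the optimal failure probability in the worst case over networks and costs. With one good it is exponentially small in $d$. With two incompatible goods of unit strength it is asymptotic to $\max_{j\in\mathbb N} je^{-\epsilon j}/(\alpha d)$. With $m\ge3$ incompatible goods it is exactly $m/(m+e^\epsilon)$ for every $d$, so nothing beats randomized response. We classify symmetric patterns of compatibility among goods into these three regimes: exponential, inverse linear and constant.

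Categories and Subject Descriptors: K.4.4 [**Computers and Society**]: Electronic Commerce

Additional Key Words and Phrases: marginal differential privacy; network goods; supermodular game; reconstruction attack

## 1. INTRODUCTION

A platform that recommends a network good advises many friends at once. Whether its advice to one user is sound depends on its advice to the others. The choice may take several forms:

1. Users decide whether to join one messaging service.
2. Users choose one of two incompatible game consoles, or neither.
3. Users choose among three incompatible services, or between two that partly interoperate.

He and Mu [2014] solved the first problem for myopic users, who value only friends that have already adopted. They require each user's own recommendation to be differentially private, on the premise that users do not compare notes. They also describe the game in which new adopters benefit from each other, and set it aside because it has many equilibria.

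A game with many equilibria is one where a recommender is useful. Privacy is harder there, since one early adopter can start a cascade that changes everybody's best choice. We therefore ask: can a system that is private in the sense of He and Mu recommend an equilibrium of the game they set aside? Does it matter how many goods are on offer?

### 1.1. Our Contributions

Let $\beta$ be the smallest probability with which a private system must leave some agent with regret at least $\alpha$, in the worst case over costs and over networks of minimum degree $d$. Put $\kappa(\epsilon)=\max_{j\in\mathbb N}je^{-\epsilon j}$. For linear payoffs, incompatible goods of unit strength, and $\alpha$ below a constant, we prove the following.

| Goods | Optimal failure probability $\beta$ | Optimal expected maximum regret (capped at 1, $\epsilon$ fixed) |
|---|---|---|
| one | $\frac12e^{-\epsilon\alpha d}$ when $\alpha d$ is an integer | $\Theta(1/d)$ |
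| two | $(1+o(1))\,\kappa(\epsilon)/(\alpha d)$ as $\alpha d\to\infty$ | $\Theta(1/\sqrt d)$ |
| $m\ge3$ | $m/(m+e^\epsilon)$ for every $d$ | $\Theta(1)$ |

The upper bounds hold on every network and for every profile of initial adoptions. They do not depend on the number of agents. The lower bounds hold even on average over independent initial adoptions.

For a general compatibility matrix with at least two goods, the second regime occurs exactly when the actions can be ordered so that the game is supermodular. We then determine $\beta$ asymptotically up to a factor of two. Otherwise the third formula holds exactly. In particular, making two incompatible goods slightly compatible moves the market from the second regime to the third.

The lower bounds show that the equilibrium conditions can do the colluding. Agents never share their recommendations, yet a suitable network forces one agent's recommendation to be the outcome of an attack on all the others. The goods on offer determine which attacks are possible.

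These networks are very irregular, and those that give the sharp constants are very large. The gap between $1/d$ and $1/\sqrt d$ already appears with polynomially many agents. We do not settle the case of regular networks.

## 2. BACKGROUND AND RELATED WORK

### 2.1. Marginal Differential Privacy

Differential privacy and the Laplace mechanism are due to Dwork et al. [2006]. Kannan et al. [2015] named the relaxation used by He and Mu *marginal* differential privacy. They separated it from joint privacy in exchange markets, and proved a lower bound in which a trading cycle passes one private bit to another agent. Lykouris et al. [2016] use marginal privacy to analyze learning in changing populations. Pan et al. [2024] study private persuasion. We know of no earlier tight bounds for recommending equilibria under marginal privacy.

### 2.2. Private Mediators

Kearns et al. [2014] compute approximate correlated equilibria of large games under joint privacy. Their lower bound reduces from the release of subset sums. That reduction reads many recommendations, so it does not apply under marginal privacy. Private approximate Nash equilibria are known for congestion games [Rogers and Roth 2014] and aggregative games [Cummings et al. 2015]. The latter guarantee deteriorates with the number of aggregates, and in a network every neighborhood is a separate aggregate.

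### 2.3. Network Games

Our game is a local coordination game as in Morris [2000]. Immorlica et al. [2007] study how compatibility affects diffusion. We use the standard theory of supermodular games [Tarski 1955; Topkis 1979; Milgrom and Roberts 1990].

The contrast between "supermodular in some order" and "able to express negation" comes from constraint satisfaction [Cohen et al. 2005]. The graph in Lemma 5.4 is modeled on that of Kolmogorov and Živný [2013].

### 2.4. Borrowed Techniques

Simulating a circuit by layers of decreasing influence goes back to Schäffer and Yannakakis [1991]. Our purification step is the one of Deligkas et al. [2022]. The attacks in Propositions 5.7 and 5.8 adapt those of Dinur and Nissim [2003] and of Dwork and Yekhanin [2008]. The envelope in Proposition 5.6 follows Nissim et al. [2007] and Borgs et al. [2018].

## 3. MODEL

Agents live on a finite graph $G=(V,E)$ in which every degree $d(v)$ is at least $d$. The actions are $K=\{0,1,\dots,m\}$, where $1,\dots,m$ are goods and $0$ is non-adoption.

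A *compatibility matrix* is a symmetric $M:K\times K\to[0,1]$ with distinct rows, with $M(0,\cdot)=0$, and with $M(a,a)>0$ for each good $a$. Goods $a\neq b$ are *incompatible* if $M(a,b)=0$. A good has *unit strength* if $M(a,a)=1$.

STAGE I: INITIAL ADOPTION. The statuses $\theta_v\in K$ are independent with a common law $p$ of full support. An agent with $\theta_v\ge1$ keeps that good. An agent with $\theta_v=0$ is *free*.

STAGE II: RECOMMENDATION. A randomized system $\mathcal A$ maps $\theta$ to a profile $x\in K^V$ that agrees with $\theta$ on initial adopters. It tells each free agent $v$ her own coordinate $x_v$. Her payoff from action $a$, when the others comply, is
$$u_v(a;x)=\frac1{d(v)}\sum_{w\in N(v)}M(a,x_w)-c_v(a).$$
The costs $c_v(a)$ are public real numbers, net of any stand-alone value. With one good of unit strength and a common cost, this is the forward-looking game of He and Mu with $\phi(x)=x$.

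(CONSTRAINT) The system is *private* if, for each free $v$, each $a$, and each $\theta,\theta'$ differing at one agent other than $v$,
$$\Pr[\mathcal A^v(\theta)=a]\le e^\epsilon\Pr[\mathcal A^v(\theta')=a].\tag{DP}$$

(OBJECTIVE) The regret of the recommended profile is
$$\mathrm{Reg}=\max_{v\text{ free}}\ \max_{a\in K}\ [u_v(a;x)-u_v(x_v;x)],$$
taken to be $0$ if nobody is free. We study
$$\beta(d,\epsilon,\alpha)=\sup_{G,c}\ \inf_{\mathcal A\text{ private}}\ \Pr_{\theta,\mathcal A}[\mathrm{Reg}\ge\alpha].$$

This is the approximate Nash guarantee used for private mediators [Cummings et al. 2015]. It replaces the exact interim incentive constraint of He and Mu. In the game, that constraint can be met without looking at $\theta$, by announcing a Bayes–Nash equilibrium.

Call $M$ **ordered** if the actions can be listed as $a_0\prec\dots\prec a_m$ so that $M(a,\cdot)-M(b,\cdot)$ is nondecreasing whenever $a\succ b$. In that case write $\bot=a_0$, $\top=a_m$ and
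$$\rho(a)=M(a,\top)-M(a,\bot),\qquad\Delta=\rho(\top)-\rho(\bot),\qquad r=\alpha d/\Delta .$$
The difference of two distinct rows vanishes at $0$ but not everywhere, so $\rho$ is strictly increasing. For example:

- One good is ordered, with $\Delta=M(1,1)$.
- Two incompatible goods are ordered by $2\prec0\prec1$, with $\Delta=M(1,1)+M(2,2)$.
- Nested versions of a good, $M(a,b)=\min(a,b)/m$, are ordered.
- Three or more incompatible goods are not ordered. Neither are two goods with $0<M(1,2)<\min\{M(1,1),M(2,2)\}$.

For the last item, reversing the order if necessary, note that $0\prec a\prec b$ forces $M(a,b)\ge M(a,a)$, while $b\prec0\prec a$ forces $M(a,b)=0$.

## 4. A TOY EXAMPLE

This section is informal and ignores initial adopters inside the groups described.

Suppose the designer draws one random subsidy $Z$, common to all agents, and recommends the greatest equilibrium of the subsidized game. One early adopter may start a cascade, but a subsidy of $1/d$ starts a cascade at least as large. With one good, each agent therefore learns only on which side of an insensitive threshold $Z$ fell.

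Now offer two incompatible goods, and let $Z$ tilt the market toward one or the other. Two large groups choose between them. They watch the same early adopters, except that the second group watches Alice in place of a known user of good 2. Bob has half his friends in each group and pays $3/4$ for either good, so he abstains exactly when the groups disagree. If Alice uses good 2, they never disagree. If she uses good 1, they disagree for a short interval of values of $Z$. Advice to abstain is rare, but it exposes Alice completely. The designer has to cover it with errors.

Finally, offer three incompatible goods. Let a group choosing from $\{1,2\}$ be followed by groups choosing from $\{3,2\}$, then $\{3,1\}$, then $\{2,1\}$, each matching its predecessor as far as it can. Good 1 travels as $1\to3\to3\to2$, and good 2 travels as $2\to2\to1\to1$. The chain is a NOT gate, and the network can now compute anything.

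## 5. THEORETICAL RESULTS

Throughout, $M$, $p$ and $\epsilon>0$ are fixed, and implied constants may depend on them. We begin with two tools for the designer.

**LEMMA 5.1.** *Let $M$ be ordered, and let the $z$-game add $z\rho(a)/d$ to every free agent's payoff from $a$. It has a greatest equilibrium $x(\theta,z)$, which is nondecreasing in $z$ and has regret at most $\Delta|z|/d$ in the true game. For free $v$ and $1\le k\le m$, the threshold*
$$h_{v,k}(\theta)=\inf\{z:x_v(\theta,z)\succeq a_k\}$$
*is finite, and it moves by at most $1$ when one other agent's status changes. With two incompatible goods, all of $v$'s thresholds move in the same direction.*

PROOF. Let $B_{\theta,z}:K^V\to K^V$ give each free agent her greatest best response in the $z$-game, and each initial adopter her status. By increasing differences, $B_{\theta,z}(x)$ is nondecreasing in $x$ and $z$. By Tarski's theorem it has a greatest fixed point $x(\theta,z)$, which dominates every $x'$ with $x'\preceq B_{\theta,z}(x')$. This gives monotonicity in $z$. The regret bound is immediate. The thresholds are finite because an extreme action is dominant when $|z|$ is large.

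Let $\theta'$ differ from $\theta$ only at $w$. Put $x=x(\theta,z)$, and obtain $x'$ from $x$ by lowering $x_w$ to $\bot$. For a free $v\neq w$ and $b\prec x_v$, this reduces the advantage of $x_v$ over $b$ by at most $(\rho(x_v)-\rho(b))/d$. Raising $z$ by $1$ adds exactly that amount. Hence $x'\preceq B_{\theta',z+1}(x')$, and $x_v(\theta,z)\preceq x_v(\theta',z+1)$ for all $v\ne w$. Exchanging $\theta$ and $\theta'$ completes the bound on the thresholds.

With two incompatible goods, $w$ is fixed at $\bot$, free, or fixed at $\top$. These three statuses give pointwise increasing maps $B_{\theta,z}$, and so increasing greatest fixed points. □

**LEMMA 5.2.** *Let $Y(\theta)$ be a random profile agreeing with $\theta$ on initial adopters, and let $b\in(0,1)$. Suppose that for each free $v$ there are distributions $q_v(\cdot\mid\theta)$ on $K$ that satisfy (DP) and*
$$q_v(a\mid\theta)\ge(1-b)\Pr[Y_v(\theta)=a].$$
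*Then some private system outputs $Y(\theta)$ with probability at least $1-b$, for every $\theta$.*

PROOF. With probability $1-b$, output $Y(\theta)$. Otherwise give each free $v$ an independent draw from $\big(q_v(\cdot\mid\theta)-(1-b)\Pr[Y_v(\theta)=\cdot\,]\big)/b$. Her recommendation has law $q_v$. □

We also use the following fact. If $E_1,\dots,E_n$ are independent events of probability $\pi>0$, then every event $\mathcal G$ satisfies
$$\Big|\frac1n\sum_i\Pr[\mathcal G\mid E_i]-\Pr[\mathcal G]\Big|\le(n\pi)^{-1/2}.\tag{1}$$
Indeed, $\sum_i1_{E_i}/(n\pi)$ has mean $1$ and variance at most $1/(n\pi)$.

**PROPOSITION 5.3 (ONE GOOD).** *If $m=1$, then $\beta\le\frac12e^{-\epsilon r}$. Equality holds when $r$ is a positive integer and $r\le d/2$.*

PROOF. (Upper bound) Let $F$ be the distribution function of the Laplace law of scale $1/\epsilon$, and put $b=F(-r)=\frac12e^{-\epsilon r}$. Let $Z$ have this law conditioned on $|Z|<r$, with distribution function $C$. By Lemma 5.1, $Y=x(\theta,Z)$ always has regret below $\alpha$, and $\Pr[Y_v=0]=C(h_{v,1}(\theta))$.

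Put $q_v(0\mid\theta)=F(h_{v,1}(\theta))$. This satisfies (DP), since $\log F$ and $\log(1-F)$ are $\epsilon$-Lipschitz. On $[-r,r]$ we have $F=b+(1-2b)C\ge(1-b)C$. The inequality $F\ge(1-b)C$ is clear elsewhere, and by symmetry $1-F\ge(1-b)(1-C)$. Apply Lemma 5.2.

(Lower bound) Take $n$ disjoint copies of $K_{d,d}$, with $c_v(0)=0$. Adoption costs $2$ on the left and $\alpha$ on the right. Fix one right agent in each copy. Let $l_k$ be the probability that she is told to adopt, given that she is free and exactly the first $k$ left agents are initial adopters, averaged over the copies.

If $\mathrm{Reg}<\alpha$, no free left agent adopts. Her gain from adopting is then $-\alpha$ at $k=0$ and $\alpha$ at $k=2r$. By (1), both $l_0$ and $1-l_{2r}$ are at most $\Pr[\mathrm{Reg}\ge\alpha]+o(1)$ as $n\to\infty$. Privacy and independence give
$$1=l_r+(1-l_r)\le e^{\epsilon r}(l_0+1-l_{2r}).\qquad\square$$

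The lower bound uses only agents whose friends never respond. So, for these values of $r$, coordinating an entire network is no harder than advising a myopic agent.

If a factor of two in $\beta$ is acceptable, simply output $x(\theta,Z)$ for an unconditioned Laplace $Z$. This system is private, is computed by best responses starting from the top profile, and has expected regret at most $\Delta/(\epsilon d)$. By order reversal the same holds for the least equilibrium, which is the cascade started by the initial adopters.

We now prepare the lower bounds for several goods. A *switch* is an ordered pair $e=(e^+,e^-)$ of distinct actions, and $-e$ is its reversal. Put
$$y_e(a)=M(e^+,a)-M(e^-,a),\qquad J(e,f)=y_f(e^+)-y_f(e^-).$$
If $e$ is identified with the vector $1_{e^+}-1_{e^-}$, then $J(e,f)=e^{\mathsf T}Mf$. Let $J_{\min}$ be the least positive value of $J$. Let $\Gamma$ be the graph on switches that joins $e$ to $f$ when $J(e,f)>0$.

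Define $e_0=(\top,\bot)$ if $M$ is ordered, and $e_0=(1,0)$ otherwise. In both cases $\Gamma$ has a loop at $e_0$.

**LEMMA 5.4.** *If $M$ is not ordered, then $\Gamma$ is connected.*

PROOF. Since the rows of $M$ are distinct, every switch has a neighbor of the form $\pm(a,0)$. Let $C$ be a component, so that $-C$ is one too. Write $a\sim b$ if $y_f(a)=y_f(b)$ for all $f\in C$. A switch $(a,b)$ lies in $C\cup-C$ exactly when $a\not\sim b$. In particular there are at least two classes.

If $a\sim b$, choose $g\not\sim a$ and write $(a,b)=(a,g)+(g,b)$. This shows that every switch lies in the span of $C$. A switch joining equivalent actions would therefore have no neighbor. So $C\cup-C$ contains all switches.

Suppose $C\ne-C$. Then $C$ contains exactly one of $\pm e$ for each $e$, and $J\ge0$ on $C\times C$. The function $\psi=\sum_{f\in C}y_f$ satisfies $\psi(e^+)>\psi(e^-)$ for every $e\in C$. Ordering the actions by $\psi$ makes $C$ the set of descending pairs, so $M$ is ordered. This is a contradiction. □

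Let $H$ be a set of agents, called *hubs*, and let $D\ge d$. A *probe* is a triple $(S,e,\tau)$, where $S\subseteq H$ has size $D$, $e$ is a switch, and $\tau$ is real. If $M$ is ordered we require $e=e_0$.

Put $W=\alpha(D+1)+1$. For a finite set $Q$ of probes, a vector $X\in\{0,1\}^Q$ is *$\alpha$-valid* for $\theta_H$ if each probe $q=(S,e,\tau)$ satisfies
$$X_q=1\ \text{ when }\sum_{i\in S}y_e(\theta_i)\ge\tau+W,\qquad X_q=0\ \text{ when }\sum_{i\in S}y_e(\theta_i)\le\tau-W.$$
A *test* is a map $T:\{0,1\}^Q\to K$. If $M$ is ordered we require it to be nondecreasing.

**LEMMA 5.5 (THE NETWORK AS ATTACKER).** *There is $\alpha_0\in(0,J_{\min}/8]$, depending only on $M$ and $p$, with the following property. Given probes covering $H$, a family of tests, and $\eta>0$, there are costs and a network containing $H$, of minimum degree at least $d$, on which every private system induces a random vector $X$, random actions $O_T$, and an event $\mathcal E$ of probability at most $\eta$ such that:*

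*(a) for each test $T$, the law of $O_T$ given $\theta_H$ is $\epsilon$-differentially private in $\theta_H$;*

*(b) for each $\alpha\le\alpha_0$, on the event $\mathcal G_\alpha=\{\mathrm{Reg}<\alpha\}\setminus\mathcal E$, the vector $X$ is $\alpha$-valid and $O_T=T(X)$ for every $T$.*

*The network can be taken to have $d^{O(1)}$ agents if $|H|$, $|Q|$, $1/\eta$ and the number of tests are $d^{O(1)}$ and the tests have Boolean formulas of depth $O(\log d)$. For ordered $M$ this means monotone formulas for the bits $1[T\succeq a_i]$.*

PROOF. Until the last step, assume $\mathrm{Reg}<\alpha_0$. An action whose cost exceeds another's by $2$ is then never recommended, so costs can confine an agent to any set of actions. Confine free hubs to $0$, so that $x_i=\theta_i$ on $H$.

*Groups.* All other agents form groups, arranged in layers. The groups in a layer have equal size. Each group outside the last layer is confined to a switch $e$. Its *level* is the fraction of its free members who are told $e^+$. It is *pure* if its level is $0$ or $1$.

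An agent *reads* a group of the previous layer if she is joined to all its members. Suppose she reads $k$ groups, with switches $f_l$ and levels $\lambda_l$. Then
$$u_v(a;x)=\frac{p_0}k\sum_{l=1}^k\lambda_l\,y_{f_l}(a)+s_v(a)\pm\frac{\alpha_0}2,\tag{2}$$
where her costs can give $s_v(a)$ any values we like. This holds under two conditions: the Stage I frequencies in each group are close enough to $p$, and her friends in the next layer are a small enough fraction of her friends. We arrange both at the end.

*Gates.* A gate is a group with switch $e$ whose members read one or two groups with a switch $f$, where $J(e,f)>0$. Let $\lambda$ be the mean level of these inputs. For a chosen $t\in\{1/4,3/4\}$, use (2) to make the advantage of $e^+$ over $e^-$ equal to
$$p_0J(e,f)(\lambda-t)\pm\alpha_0 .$$
Take $\alpha_0\le p_0J_{\min}/8$. The gate then has level $1$ if $\lambda\ge t+1/4$, and level $0$ if $\lambda\le t-1/4$.

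On two pure inputs, the two choices of $t$ compute OR and AND. On one pure input, both copy it. Constants are obtained by confining a group to one action.

We compute with the switch $e_0$, padding layers with copies. If $M$ is not ordered, then Lemma 5.4 and the loop at $e_0$ give walks of one common length from $e_0$ to every switch. Copying along them converts between switches. Converting to $-e_0$ computes NOT.

*Probes.* For each probe $(S,e,\tau)$, the first layer contains groups with switch $e$, called *teams*. Their members are joined to $S$ and have $c_v(e^+)-c_v(e^-)=\tau/(D+1)$. The second layer contains one gate for the probe, each of whose members reads a team of her own. A team member thus has exactly one friend outside $S$. Convert the gate's output to the switch $e_0$, and call the result the probe's *root*.

Suppose $\mathrm{Reg}<\alpha$ and the probe's sum is at least $\tau+W$. Every free team member then prefers $e^+$ by at least $(W-1)/(D+1)=\alpha$, so the root has level $1$. Similarly, the root has level $0$ if the sum is at most $\tau-W$. In between, its level is arbitrary.

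*Purification.* Attach to each root a complete binary tree with at least $2|Q|/\eta$ leaves. The two children of a node are one-input gates with $t=1/4$ and $t=3/4$. Both copy a pure parent. At least one is pure whatever the parent's level, since that level is either at least $1/2$ or at most $1/2$. By induction, each tree has at most one impure leaf.

*Observers.* Fix switches $f_1,\dots,f_k$ such that $\rho=\sum_ly_{f_l}$ is injective on $K$. If $M$ is ordered, the single switch $e_0$ will do. Otherwise take the switches $(a,0)$ with generic positive integer multiplicities, which works because the columns of $M$ are distinct. List the actions as $a_0,\dots,a_m$ by increasing $\rho$.

For each leaf index $\nu$ and each test $T$, build circuits on the $\nu$-th leaves that compute the $m$ bits $1[T\in\{a_i,\dots,a_m\}]$, for $1\le i\le m$. If $M$ is ordered, these bits are monotone and need no NOT gates. An *observer group* in the last layer reads, for each bit, $k$ groups that carry it with the switches $f_1,\dots,f_k$.

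If the test has value $a_i$, exactly $i$ bits equal $1$. By (2) we can make the advantage of $a_l$ over $a_{l-1}$ equal to
$$\frac{p_0}{mk}\big(\rho(a_l)-\rho(a_{l-1})\big)\big(i-l+\tfrac12\big)\pm\alpha_0 .$$
If $\alpha_0$ is small enough in terms of $M$ and $p$, this is at least $\alpha_0$ for $l\le i$ and at most $-\alpha_0$ for $l>i$. Every free observer is therefore told $a_i$.

*Sizes and conclusion.* Choose the group sizes from the last layer to the first. Make each at least $d$, and large enough relative to later layers for the second condition of (2). Make them also large enough that the first condition fails with probability at most $\eta/2$. The number of teams is fixed before their size is chosen, so this is possible. All degrees are at least $d$.

Draw $\nu$ uniformly and independently of everything else. Let $X$ list the levels of the $\nu$-th leaves, with $0$ in place of any that is impure or undefined. Let $O_T$ be the recommendation to the first free member of the observer group for $(\nu,T)$, or $0$ if there is none.

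Let $\mathcal E$ be the event that the frequency condition fails, or that $\mathrm{Reg}<\alpha_0$ and some $\nu$-th leaf is impure. Then $\Pr[\mathcal E]\le\eta$, and (b) holds. Given $\nu$ and the statuses outside $H$, which are independent of $\theta_H$, the action $O_T$ is a constant or the recommendation to one fixed agent outside $H$. This gives (a).

For the size bound, insert binary trees of copies so that each group is read by $O(1)$ groups. There are then $O(\log d)$ layers. Group sizes need only grow by a constant factor from each layer to the previous one. By Hoeffding's inequality, a polynomial size suffices in the last layer. □

For ordered goods only monotone tests are available. However, a middle action is recommended when one monotone condition holds and another fails. That is enough to exclude exponentially small failure probabilities.

**PROPOSITION 5.6 (ORDERED GOODS).** *Let $M$ be ordered with $m\ge2$, and let $\alpha\le\alpha_0$. As $r\to\infty$,*
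$$(1-o(1))\frac{(m-1)\kappa(\epsilon)}{2r}\le\beta\le(1+o(1))\frac{(m-1)\kappa(\epsilon)}{r}.$$
*For two incompatible goods, $\beta=(1+o(1))\,\kappa(\epsilon)/(2r)$.*

PROOF. (Upper bound) Fix $\epsilon'\in(0,\epsilon)$. Let $Z$ have density
$$\delta\min\{1,e^{-\epsilon'(|z|-r+\sqrt r)}\}.$$
Then $\delta=(1+o(1))/(2r)$ and $\Pr[|Z|\ge r]=o(1/r)$. Put $Y=x(\theta,Z)$.

Fix a free $v$, and let $P_k(\theta)=\Pr[Y_v=a_k]$. This is the mass of $Z$ between two consecutive thresholds. The density is $\epsilon'$-log-Lipschitz, so Lemma 5.1 shows that $P_0$ and $P_m$ satisfy the ratio bound in (DP) with $\epsilon'$. Changing one status moves any other $P_k$ by at most $\Lambda\delta$. Here $\Lambda=2$ in general, and $\Lambda=1$ for two incompatible goods.

Define
$$\bar P_k(\theta)=\max_{\theta':\,\theta'_v=0}e^{-\epsilon'\operatorname{dist}(\theta,\theta')}P_k(\theta'),$$
using Hamming distance. Each $\bar P_k$ satisfies the ratio bound with $\epsilon'$. We have $\bar P_k=P_k$ for $k\in\{0,m\}$, and $P_k\le\bar P_k\le P_k+\Lambda\delta\kappa(\epsilon')$ otherwise. Hence
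$$1\le\sum_k\bar P_k\le1+b,\qquad b=(m-1)\Lambda\delta\kappa(\epsilon').$$
The normalized vector $\bar P/\sum_k\bar P_k$ dominates $(1-b)P$. It satisfies (DP) with parameter $\epsilon'+b$, which is at most $\epsilon$ for large $r$. Lemma 5.2 gives $\beta\le b+o(1/r)$. Now let $\epsilon'\uparrow\epsilon$.

(Lower bound) Let $j\ge1$ attain $\kappa(\epsilon)$, and put $L=\lceil d/j\rceil$ and $D=jL$. Arrange the hubs in $L$ *slots*, each consisting of $n$ *blocks* of $j$ hubs. A block is *high* if all its statuses are $\top$, and *low* if all are $\bot$.

For each choice $(b_1,\dots,b_L)$ of one block per slot, use a probe on their union with $\tau=Dy_{e_0}(\bot)+W$. Put
$$R=\lceil2W/(j\Delta)\rceil=(1+o(1))\,2r/j .$$
Since $\alpha\le\Delta/8$, we have $R\le L$ for large $r$. An $\alpha$-valid $X$ answers $0$ when all $L$ blocks are low. It answers $1$ when $R$ blocks are high and the rest are low.

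*Step 1: some slot is decoded perfectly.* For a block $b$ in slot $t$, let $F_t(b)$ be the statement

> for all high $b_1,\dots,b_{t-1}$ there exist low $b_{t+1},\dots,b_L$ with $X(b_1,\dots,b_{t-1},b,b_{t+1},\dots,b_L)=1$.

It is monotone in $X$ and uses no status in slot $t$. Call $t$ *separating* if $F_t$ is true on every high block of slot $t$ and false on every low block.

Suppose $X$ is $\alpha$-valid and every slot has a low block. We claim that some $t\le R$ is separating. Let $\Pi_t$ say that for all high $b_1,\dots,b_t$ there exist low $b_{t+1},\dots,b_L$ with answer $1$. Then $\Pi_0$ is false and $\Pi_R$ is true. Choose $t$ with $\Pi_{t-1}$ false and $\Pi_t$ true. The statement $\Pi_t$ gives $F_t(b)$ for each high $b$. If $F_t(b)$ held for a low $b$, then $\Pi_{t-1}$ would be true. This proves the claim.

*Step 2: a random test.* Apply Lemma 5.5 with the family of all tests. Independently, draw $t$ uniformly from $\{1,\dots,R\}$, and draw a uniform tuple $g=(g_1,\dots,g_{m-1})$ of distinct blocks in slot $t$. Define $T$ as follows.

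- If $F_t(b)$ holds for some low block $b$ of slot $t$ outside $g$, then $T=a_m$.
- Otherwise $T=a_i$ for the largest $i$ such that $F_t(g_i)$ holds, and $T=a_0$ if there is no such $i$.

This test is nondecreasing. It is determined by $t$, $g$ and the statuses outside $g$.

Let $C_0$ be the event that all blocks of $g$ are low. For $1\le i<m$, let $C_i$ be the event that $g_i$ is high and the other blocks of $g$ are low. Each of these events is independent of the data that determine $T$, and has a positive probability that does not depend on $n$. Applying Lemma 5.5(a) to the $j$ hubs of $g_i$ gives
$$\Pr[O_T=a_i\mid C_i]\le e^{\epsilon j}\Pr[O_T=a_i\mid C_0].\tag{3}$$

*Step 3: estimating the two sides.* In this step $o(1)$ refers to $n\to\infty$, uniformly over systems. By the law of large numbers, $\Pr[C_i\mid t,\theta_H]\to\Pr[C_i]$ in $L^1$, for $0\le i<m$. So conditioning on $C_i$ changes by $o(1)$ the probability of any event that does not involve $g$.

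Let $i\ge1$. If $C_i$ and $\mathcal G_\alpha$ hold and $t$ is separating, then $O_T=a_i$. By Step 1, the left side of (3) is therefore at least $\Pr[\mathcal G_\alpha]/R-o(1)$.

On $C_0$, the value $T(X)$ can be a middle action only if $g$ contains the first low block of slot $t$ that satisfies $F_t$. This has unconditional probability at most $(m-1)/n$. Hence
$$\sum_{i=1}^{m-1}\Pr[O_T=a_i\mid C_0]\le1-\Pr[\mathcal G_{\alpha_0}]+o(1).$$

Sum (3) over $i$, and take $n$ large and $\eta$ small. For every $\eta'>0$, we obtain a network on which all private systems satisfy
$$\Pr[\mathrm{Reg}\ge\alpha_0]\ \ge\ \frac{(m-1)e^{-\epsilon j}}R\,\Pr[\mathrm{Reg}<\alpha]-\eta'.\tag{4}$$
Since $\alpha\le\alpha_0$, this gives $\beta\ge(1-\beta)(m-1)e^{-\epsilon j}/R$. Substituting the value of $R$ proves the lower bound. □

Inequality (4) says more than the proposition. On these networks, a system that is usually accurate to $\alpha$ must be wrong by a *constant* with probability of order $1/(\alpha d)$.

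When the goods are not ordered, having many friends stops helping altogether.

**PROPOSITION 5.7 (UNORDERED GOODS).** *If $M$ is not ordered and $\alpha\le\alpha_0$, then for every $d$,*
$$\beta=\frac m{m+e^\epsilon}.$$

PROOF. (Upper bound) Let $Y(\theta)$ maximize
$$\sum_{vw\in E}M(x_v,x_w)-\sum_vd(v)c_v(x_v)$$
over the actions of the free agents. A deviation by $v$ changes this sum by $d(v)$ times her gain, so $Y(\theta)$ is an exact equilibrium. Let $q_v$ put mass $e^\epsilon/(m+e^\epsilon)$ on $Y_v(\theta)$ and mass $1/(m+e^\epsilon)$ on each other action. Apply Lemma 5.2.

(Lower bound) Take $n$ hubs. For each pair of actions $a\ne b$, choose a switch $e$ with $y_e(a)>y_e(b)$. Probe every $D$-subset with this switch and with $\tau=D(y_e(a)+y_e(b))/2$. Since $\alpha\le J_{\min}/8$, we may fix $D\ge d$ so large that $W\le DJ_{\min}/2$. A valid answer is then $1$ on a set whose statuses are all $a$, and $0$ on a set whose statuses are all $b$.

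Suppose one $X$ is $\alpha$-valid for two status profiles. For each $a\neq b$, fewer than $D$ hubs can have status $a$ in the first profile and $b$ in the second. So the profiles differ at fewer than $(m+1)^2D$ hubs.

For each $X$, fix a profile for which it is $\alpha$-valid, or an arbitrary profile if there is none. Let $T_i(X)$ be its $i$-th coordinate. Apply Lemma 5.5, and put
$$\mu(a\mid b)=\frac1n\sum_i\Pr[O_{T_i}=a\mid\theta_i=b].$$
On $\mathcal G_\alpha$, all but $(m+1)^2D$ hubs have $O_{T_i}=\theta_i$. By (1), $\mu(a\mid a)\ge\Pr[\mathcal G_\alpha]-o(1)$ as $n\to\infty$. Privacy and independence give $\mu(a\mid0)\ge e^{-\epsilon}\mu(a\mid a)$. Therefore
$$1=\sum_{a\in K}\mu(a\mid0)\ge(1+me^{-\epsilon})\big(\Pr[\mathcal G_\alpha]-o(1)\big).$$
Let $n\to\infty$ and $\eta\to0$. □

Our last result converts these bounds into expected regret. It also shows that the advantage of a single good is visible on networks of polynomial size.

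**PROPOSITION 5.8.** *As $d\to\infty$, the quantity $\sup_{G,c}\inf_{\mathcal A}\mathbb E\min(\mathrm{Reg},1)$, with the infimum over private systems, is:*

- *$\Theta(1/d)$ if $m=1$;*
- *$\Theta(d^{-1/2})$ if $m\ge2$ and $M$ is ordered;*
- *$\Theta(1)$ if $M$ is not ordered.*

*For every $M$ with $m\ge2$, it is $\Omega(d^{-1/2})$ even on networks with $d^{O(1)}$ agents.*

PROOF. For one good, use the unconditioned Laplace system, and Proposition 5.3 with $r=1$. For unordered goods, use Proposition 5.7. For ordered goods, Proposition 5.6 with $\alpha=d^{-1/2}$ gives the upper bound. It remains to prove the last sentence.

Let $D\in[d,2d)$ be a power of two, and take $n=2D$ hubs. Put $\alpha=\sigma d^{-1/2}$ for a small constant $\sigma$, and put $\eta=1/d$. Write $y=y_{e_0}$, $y_i=y(\theta_i)$ and $\gamma=J(e_0,e_0)/4$.

Each of the $n-1$ nonconstant rows $\chi$ of the Sylvester–Hadamard matrix splits the hubs into two halves. Probe each half $S$ with the switch $e_0$ and every integer $\tau\in[-D,D]$. If $X$ is $\alpha$-valid, then the number of positive answers for $S$, minus $D$, estimates $\sum_{i\in S}y_i$ to within $W+1$.

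Let $U_i^+$ be the mean estimate over the halves that contain $i$, and $U_i^-$ the mean over those that do not. Both are nondecreasing in $X$. Put $\mu_i=\frac1{n-1}\sum_{l\ne i}y_l$. For $l\ne i$ we have $\sum_\chi\chi_i\chi_l=-1$. Hence on $\mathcal G_\alpha$,
$$|U_i^--D\mu_i|\le W+1,\qquad U_i^+-U_i^-=y_i-\mu_i+\zeta_i,$$
where $\zeta=\frac1{n-1}\sum_\chi\delta_\chi\chi$ and $|\delta_\chi|\le2(W+1)$. Orthogonality gives $\|\zeta\|_2^2\le8(W+1)^2$. So, for large $d$, only an $O(\sigma^2)$ fraction of hubs have $|\zeta_i|>\gamma$.

Given the statuses of the hubs other than $i$, cover $[D\mu_i-W-1,\,D\mu_i+W+1]$ by $R=O(\sqrt d)$ disjoint intervals $[t,t+\gamma)$. For each of them define
$$T_{i,t}=\begin{cases}a_m&\text{if }U_i^-\ge t+\gamma,\\ a_1&\text{if }t\le U_i^-<t+\gamma\text{ and }U_i^+\ge t-\mu_i+y(e_0^+)-\gamma,\\ a_0&\text{otherwise.}\end{cases}$$
These tests are nondecreasing. Each is specified by $i$ and three integer thresholds on sums of coordinates of $X$, so there are $d^{O(1)}$ of them in all. Threshold functions of $k$ bits have monotone formulas of depth $O(\log k)$ [Valiant 1984]. Lemma 5.5 therefore gives a network with $d^{O(1)}$ agents.

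Let $A_i$ count the $t$ with $O_{T_{i,t}}=a_1$. Privacy gives
$$\mathbb E[A_i\mid\theta_i=e_0^+]\le e^\epsilon\,\mathbb E[A_i\mid\theta_i=e_0^-].$$
Always $A_i\le R$, and $A_i\le1$ on $\mathcal G_{\alpha_0}$. If $\mathcal G_\alpha$ holds and $|\zeta_i|\le\gamma$, then $A_i=1$ when $\theta_i=e_0^+$, and $A_i=0$ when $\theta_i=e_0^-$. Averaging over $i$, and using the full support of $p$, we obtain
$$1\le O\big(\sigma^2+\Pr[\mathcal G_\alpha^c]+R\Pr[\mathcal G_{\alpha_0}^c]\big).$$
For small $\sigma$, either $\Pr[\mathrm{Reg}\ge\alpha]=\Omega(1)$ or $\Pr[\mathrm{Reg}\ge\alpha_0]=\Omega(d^{-1/2})$. In both cases $\mathbb E\min(\mathrm{Reg},1)=\Omega(d^{-1/2})$. □
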